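# A Short Recursive Proof of the Quickscore Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider diagnosis in a model with $n$ independent binary diseases and with binary findings that, given the diseases, are independent noisy OR-gates. Heckerman's quickscore theorem states that the posterior probability of each disease, given $m^+$ positive and $m^-$ negative findings, can be computed in time $O(nm^-2^{m^+})$. We prove the theorem from one identity, which trades a finding for a change of priors. Once every finding has been traded away, the priors are the answer. The proof needs no expansion over subsets of findings, no factoring of a sum over disease instances, and no separate computation for each disease. For any case of nonzero probability, it yields all $n$ posteriors in $O(n(m^-+2^{m^+}))$ exact arithmetic operations. Heckerman's closed formula follows as a corollary.

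## 1 Introduction

A patient can have several diseases at once, so a probabilistic diagnostic system with $n$ diseases must weigh $2^n$ hypotheses. In the probabilistic version of Quick Medical Reference (QMR), $n$ is about 600. Heckerman (1989) showed that exact inference in this model is nevertheless feasible when few findings are positive. His algorithm, *quickscore*, has stated time complexity $O(nm^-2^{m^+})$, where we read $m^-$ as 1 if there are no negative findings.

His derivation has three stages. A sum over disease instances is factored into a product. The likelihood of the positive findings is expanded over their subsets, and each term is factored in the same way. Finally, the resulting formula is evaluated again with each disease in turn held present. Wu (1990) and Kozlov and Singh (1996) also proceed through the expansion over subsets; the account of Kozlov and Singh is the shortest that I know. D'Ambrosio (1994) carries out the expansion recursively, summing out the diseases other than the one queried.

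This paper gives a proof by induction on the findings, in which every subproblem is again a diagnosis problem in the same network, with different priors. Under the assumptions of Section 2, the one induction gives correctness, the running time, and all $n$ posteriors. Its two ingredients, updating the priors and splitting on a positive finding, are known, and are credited where they appear. The simplification comes from combining them so that the base case requires no computation.

## 2 The QMR Model

There are $n\ge1$ diseases $d_1,\dots,d_n$. A *disease instance* is a vector $D\in\{0,1\}^n$, and $d_i^+$ is the event $D_i=1$. We write $f^+$ and $f^-$ for the presence and absence of a finding $f$.

The diseases are independent, with priors $\pi=(\pi_1,\dots,\pi_n)\in[0,1]^n$. Each finding is a noisy OR-gate (Pearl, 1988) with parameters $q_{if}=p(f^-\mid\text{only }d_i)\in[0,1]$. Thus, with $0^0=1$,

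$$
p_\pi(D)=\prod_{i=1}^n\pi_i^{D_i}(1-\pi_i)^{1-D_i},
\qquad
p(f^-\mid D)=\prod_{i=1}^n q_{if}^{D_i}.
\tag{1}
$$

We display $\pi$ because it will vary. The parameters $q_{if}$ stay fixed.

A *case* $E$ is a set of observations of distinct findings. It consists of a set $F^+$ of $m^+$ positive findings and a set $F^-$ of $m^-$ negative findings. The findings are independent given $D$. That is, $p_\pi(D,E)=p_\pi(D)\,p(E\mid D)$, where $p(E\mid D)$ is the product of the likelihoods of the individual observations. This product does not involve $\pi$.

These are Heckerman's assumptions. They include the leaky OR-gate, in which $p(f^-\mid D)$ has an extra factor $q_{0f}$: we add one disease $d_0$ with prior 1.

## 3 The Quickscore Recursion

We wish to compute $p_\pi(d_i^+\mid E)$ for every $i$, for any case with $p_\pi(E)>0$. It suffices to compute the vector

$$
S(\pi,E)=\bigl(p_\pi(E),\ p_\pi(d_1^+,E),\ \dots,\ p_\pi(d_n^+,E)\bigr)
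$$

and divide by its first entry. The vector itself is defined even when $p_\pi(E)=0$. If nothing has been observed, then by the definition of the priors,

$$
S(\pi,\emptyset)=(1,\pi_1,\dots,\pi_n).
\tag{2}
$$

We reduce every case to this one. For a finding $f$, put

$$
c_i=1-\pi_i+\pi_iq_{if},
\qquad
\pi_i'=\frac{\pi_iq_{if}}{c_i},
\qquad
c=\prod_{i=1}^n c_i .
\tag{3}
$$

If $c_i=0$, then $1-\pi_i$ and $\pi_iq_{if}$ both vanish, and we take $\pi_i'=0$. In all cases, $\pi_i'\in[0,1]$ and

$$
\pi_iq_{if}=c_i\pi_i',\qquad 1-\pi_i=c_i(1-\pi_i').
$$

Take the first equality for each disease present in $D$ and the second for each disease absent from $D$. Their product is

$$
p_\pi(D)\,p(f^-\mid D)=c\,p_{\pi'}(D).
\tag{4}
$$

Now let $E$ be a case that does not mention $f$. Multiplying Equation 4 by $p(E\mid D)$ gives $p_\pi(D,E,f^-)=c\,p_{\pi'}(D,E)$. This holds for every instance $D$, and hence for every event concerning the diseases. Therefore,

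$$
S(\pi,E\cup\{f^-\})=c\,S(\pi',E).
\tag{5}
$$

Exactly one of $f^+$ and $f^-$ occurs, so

$$
S(\pi,E\cup\{f^+\})=S(\pi,E)-c\,S(\pi',E).
\tag{6}
$$

Each of Equations 5 and 6 removes one finding. By induction on the number of findings, Equations 2, 5, and 6 compute $S$ for all priors and all cases. This completes the algorithm and the proof of its correctness.

Equation 4 is the familiar fact that a negative finding leaves the diseases independent. Kozlov and Singh (1996, Section 3) and Jaakkola and Jordan (1999, Section 3) use it to absorb negative findings into the priors. The closest precedent for Equation 6 is D'Ambrosio (1994, Section 4), who splits on one positive finding at a time and absorbs its strengths into the priors. He then sums out the diseases, keeping separate, partly shared computations for the different queries. Here, the normalization in Equation 3 keeps each subproblem a probability model, so Equation 2 answers all the queries at once.

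## 4 Run Time and Consequences

We list the findings once, and remove the negative ones first. They produce a chain of $m^-$ calls. The positive findings then produce a binary tree of $2^{m^++1}-1$ calls. Each call either returns the vector in Equation 2, or evaluates Equation 3 and combines at most two vectors of length $n+1$. Its own work is therefore $O(n)$. We have proved the following.

**Theorem.** *In the model of Section 2, for any case of nonzero probability, the posterior probabilities of all $n$ diseases can be computed with a total of*

$$
O\bigl(n(m^-+2^{m^+})\bigr)
$$

*exact arithmetic operations.*

For $m^-\ge1$, we have $m^-+2^{m^+}\le 2m^-2^{m^+}$. For $m^-=0$, the bound is $O(n2^{m^+})$. The theorem thus implies Heckerman's bound, whether that bound is read as the cost for one disease, as by Chavira et al. (2005), or as the cost for all of them.

The proof did not use Heckerman's closed formula, but we can recover it. Applying $p_\pi(E,f^+)=p_\pi(E)-p_\pi(E,f^-)$ to each positive finding gives

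$$
p_\pi(F^+,F^-)=\sum_{F'\subseteq F^+}(-1)^{|F'|}\,p_\pi(\text{all of }F'\cup F^-\text{ are absent}).
$$

A set $N$ of absent findings has the same likelihood as a single absent finding with parameters $\prod_{f\in N}q_{if}$. By Equations 5 and 2, the probability of a single absent finding is its constant $c$. Hence

$$
p_\pi(F^+,F^-)=\sum_{F'\subseteq F^+}(-1)^{|F'|}\prod_{i=1}^n\Bigl(1-\pi_i+\pi_i\prod_{f\in F'\cup F^-}q_{if}\Bigr).
\tag{7}
$$

Next, let $\sigma$ be $\pi$ with its $i$th entry replaced by 1. Equation 1 gives $D_i\,p_\pi(D)=\pi_i\,p_\sigma(D)$ for every $D$, so

$$
p_\pi(d_i^+\mid F^+,F^-)=\frac{\pi_i\,p_\sigma(F^+,F^-)}{p_\pi(F^+,F^-)}.
\tag{8}
$$

Equations 7 and 8 are Equations 11 and 12 in the corrected text of Heckerman (1989).

The recursion also supplies the intermediate results that Heckerman describes. Let $\rho$ be the priors reached after the negative findings are removed, and let $E_j$ consist of the first $j$ positive findings. By Equation 5, dividing $S(\rho,E_j)$ by its first entry gives the posteriors conditional on $F^-$ and $E_j$. Equation 6 obtains $S(\rho,E_j)$ from $S(\rho,E_{j-1})$ with one further recursive call, at cost $O(n2^j)$. The $j$th set of posteriors is therefore available after $O(n(m^-+2^j))$ operations.

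## 5 Weaknesses of the Approach

The earlier derivations are already elementary, and Equation 7 shows that the recursion rests on the same cancellation as they do. What we save is the work of writing out that expansion and then organizing its evaluation. Evaluated as written, Equation 7 takes on the order of $n(m^-+m^+)2^{m^+}$ operations for each disease queried. A proof through that formula must share partial products among subsets to remove the factor $m^+$, and must share work among diseases to avoid another factor of $n$. Both can be done by caching, so I do not claim the sharper bound as an algorithmic advance. In the recursion, neither argument is needed.

The theorem also concerns exact arithmetic. Equation 6 can subtract nearly equal vectors, so the numerical instability that Heckerman reports for improbable cases remains. In addition, Equation 3 uses divisions, which Equation 7 does not. I have not measured the performance of the recursion in floating-point arithmetic.

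## 6 Conclusion

With independent diseases and conditionally independent noisy OR findings, a negative finding can be exchanged for new priors, and a positive finding for a difference of two smaller diagnosis problems. Each exchange costs $O(n)$ operations, and only the second kind branches. These facts are enough to prove the quickscore theorem for all diseases at once.
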